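\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{Necessary and sufficient conditions for cluster synchronization of nonidentical linear systems over signed directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when clusters of stabilizable, non-Hurwitz linear agents with cluster-dependent models can be synchronized over a fixed signed directed graph. The inter-cluster weights are balanced, and each agent measures one weighted sum of relative states. A single rank condition is shown to be necessary for every distributed protocol, and sufficient for a periodic linear coupling of twice the order of an agent. This coupling adds a private filter to that of Liu, Wong and Cheng and needs no extra communication. Exact conditions are also derived for constant or periodic local gains that work for all agent models once a global factor is large. For single-input agents, and for these model-independent gains, the conditions are translated into graph conditions that are exact for almost all balanced weights. Neither spanning trees within the clusters nor strong intra-cluster couplings are required. For the original coupling, deciding whether a topology admits synchronizing weights is shown to be NP-hard, even for two clusters of integrators. Examples with harmonic oscillators and ships illustrate the results.
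\end{abstract}

\section{Introduction}
A network reaches cluster synchronization when the agents of each prescribed group agree while different groups remain apart. The problem arises when several types of vehicles or oscillators share one network. A standard way to keep the clustered motion invariant is to let the weights from any cluster to any outside agent sum to zero.

Under this balance condition, algebraic criteria for integrators appear in \cite{YuWang,XiaCao}. Identical linear systems are treated in \cite{QinYu} for acyclically connected clusters and in \cite{YuQinGao} by pinning. For nonidentical linear systems, Liu, Wong and Cheng \cite{LWC} proposed a dynamic coupling, inspired by \cite{Scardovi}, and showed that it succeeds exactly when a certain closed-loop matrix is Hurwitz. Their graph theorem guarantees this if each cluster has cooperative internal edges containing a directed spanning tree, the intra-cluster couplings are strong enough, and a global factor is large. Connected and strongly coupled clusters also underlie the results of \cite{Qin17}. These hypotheses treat inter-cluster links as disturbances, although an example in \cite{LWC} shows that such links can help. Finding further admissible topologies is posed there as a challenge. Cluster spanning trees \cite{Han} give an exact condition for identical agents on nonnegative graphs \cite{LiuWong}, but balanced nonnegative weights leave no inter-cluster links at all.

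The goal of this paper is to replace these sufficient conditions by exact ones, under the standing assumptions of \cite{LWC}. Theorem \ref{thm:main} gives a rank condition without which no distributed protocol can succeed, and under which a periodic extension of the coupling of \cite{LWC} does succeed. Theorem \ref{thm:universal} gives exact conditions for local gains that depend on the weighted graph only. Theorem \ref{thm:graph} identifies the corresponding topologies, for single-input agents and for model-independent gains. Spanning trees are replaced by trees whose edges may be observed from other clusters. Theorem \ref{thm:hard} explains why the coupling is extended: recognizing the topologies on which the original one can work is NP-hard. Its proof also shows that deciding the stability of a sparse matrix space \cite{Belabbas} is NP-hard. The complexity of that problem is stated as open in \cite{Pocas}, where one sufficient condition is proved NP-complete. The recent hardness results for static output feedback \cite{Lofberg,Ahmadi} take numerical plant data as input, whereas the input here is only a graph.

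Several tools are borrowed. It is known that time-varying decentralized controllers can signal through the plant and remove the fixed modes of \cite{WangDavison}, except those of the quotient by strongly connected components \cite{Kobayashi,AndersonMoore,GongAldeen}. Theorem \ref{thm:main} is an instance of this principle. What it adds is the explicit condition and a controller whose order does not grow with the network. Diagonal stabilization \cite{FisherFuller,Ballantine} was applied to network topologies in \cite{Belabbas}, and the link between generic rank and matroid intersection is classical \cite{Murota}.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:conditions} presents the algebraic and graph topological conditions. Examples and conclusions follow in Sections \ref{sec:examples} and \ref{sec:conclusion}, and the longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}
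Let the agents $1,\dots,L$ be partitioned into nonempty clusters $\cC_1,\dots,\cC_N$, with
\begin{equation}\label{eq:agents}
\dot x_l=A_ix_l+B_iu_l,\qquad x_l\in\RR^n,\quad l\in\cC_i .
\end{equation}
The models of different clusters may differ or coincide. When $l$ and $i$ occur together, $i$ is the cluster of $l$.

\subsection{Interaction graph topology and strong components}
The directed graph $\cG$ has real weights $a_{lk}$, with $a_{ll}=0$. There is an edge $k\to l$, and $k$ is a neighbor of $l$, when $a_{lk}\ne0$. The Laplacian $\cL=[b_{lk}]$ has $b_{ll}=\sum_ka_{lk}$ and $b_{lk}=-a_{lk}$ for $k\ne l$. Its principal submatrix on a set $U$ is $\cL[U]$.

Write $k\preceq l$ if $k=l$ or a directed path of $\cG$ leads from $k$ to $l$. A set of agents is \emph{closed} if no edge enters it from outside. A \emph{root} of $\cC_i$ is an agent $r_i\in\cC_i$ with $r_i\preceq l$ for all $l\in\cC_i$. The paths involved may leave the cluster. Let $\cL_s$ be obtained from $\cL$ by setting $b_{lk}=0$ whenever $l$ and $k$ lie in different strong components. The diagonal is left unchanged.

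\subsection{The cluster synchronization problem}
The following assumptions, taken from \cite{LWC}, are in force throughout.
\begin{assumption}\label{as:1}
Every pair $(A_i,B_i)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{as:2}
No $A_i$ is Hurwitz.
\end{assumption}
\begin{assumption}\label{as:3}
$\sum_{k\in\cC_j}b_{lk}=0$ for every agent $l$ and every cluster $\cC_j$.
\end{assumption}

In a \emph{distributed protocol}, agent $l$ measures $\sum_kb_{lk}x_k$ and receives arbitrary messages from its neighbors. It computes $u_l$ and its own messages causally from these signals. The rule may be nonlinear and time-varying, and may be designed with full knowledge of $\cL$ and the models. We only require that, on every closed set, the closed loop has a unique solution on $[0,\infty)$.

Our constructions use a much smaller class. Fix $K_i$ with $A_i+B_iK_i$ Hurwitz, and let
\begin{equation}\label{eq:coupling}
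\begin{gathered}
u_l=K_i\eta_l,\qquad y_l=\sum_ka_{lk}(\eta_k-\eta_l+x_l-x_k),\\
\begin{bmatrix}\dot\eta_l\\-\dot\theta_l\end{bmatrix}
=\begin{bmatrix}(A_i+B_iK_i)\eta_l\\0\end{bmatrix}
+c\,G_l(ct)\begin{bmatrix}y_l\\\theta_l\end{bmatrix}.
\end{gathered}
\end{equation}
Here $\eta_l,\theta_l\in\RR^n$, and $c>0$ is a global factor. The local gains $G_l(t)\in\RR^{2n\times2n}$ are piecewise constant with a common period. The filter state $\theta_l$ is never transmitted. In the \emph{unfiltered} version, $\theta_l$ is omitted and
\begin{equation}\label{eq:unfiltered}
\dot\eta_l=(A_i+B_iK_i)\eta_l+c\,d_l(ct)\,y_l
\end{equation}
with scalar gains $d_l$. The coupling of \cite{LWC} is \eqref{eq:unfiltered} with $d_l\equiv1$, its local weighting factors being absorbed into the weights.

\begin{definition}[cf.\ \cite{LWC}]\label{def:sync}
The coupling achieves \emph{$N$-cluster synchronization} if two properties hold. First, from all initial states, $x_l-x_k\to0$ for $l,k$ in one cluster, and all controller states tend to zero. Second, for every $x(0)$ there are initial controller states for which $\limsup_{t\to\infty}\|x_l-x_k\|>0$ whenever $l,k$ are in different clusters.
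\end{definition}

\emph{Notation}: $\delta_l$ is the $l$th unit vector and $\ones_U$ is the indicator vector of $U$. The span of $\ones_{\cC_1},\dots,\ones_{\cC_N}$ is $\cM$. The block diagonal matrix $\bA$ has $l$th block $A_i$. For $\lambda\in\mathbb C$, the complex kernel of $\lambda I-A_i$ is $E_i(\lambda)$. An empty determinant equals one.

\section{Conditions for Achieving Cluster Synchronization}\label{sec:conditions}
We first treat a given weighted graph, and then ask which topologies can carry suitable weights. The central condition concerns the space
\[
\cK(\lambda)=\{v\in\mathbb C^{Ln}:\ \bA v=\lambda v,\ (\cL_s\otimes I_n)v=0\}
\]
and reads
\begin{equation}\label{eq:rank}
\dim\cK(\lambda)=\sum_{i=1}^N\dim E_i(\lambda)\qquad\text{whenever }\re\lambda\ge0 .
\end{equation}
Only the eigenvalues of the $A_i$ need to be tested. Two lemmas, proved in Appendix \ref{app:lemmas}, prepare the main results.

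\begin{lemma}\label{lem:rank}
(a) Condition \eqref{eq:rank} implies that every cluster has a root. If $r_1,\dots,r_N$ are any roots, the equality in \eqref{eq:rank} holds at $\lambda$ if and only if no nonzero $v\in\cK(\lambda)$ vanishes at all $r_i$. In that case $\cK(\lambda)$ is spanned by the vectors $\ones_{S\cap\cC_i}\otimes e$, where $S$ is the strong component of $r_i$ and $e\in E_i(\lambda)$.

(b) Condition \eqref{eq:rank} holds if and only if, for every closed $U$ and $\re\lambda\ge0$, every solution of
\begin{equation}\label{eq:hidden}
v_l\in E_i(\lambda),\qquad\sum_{k\in U}b_{lk}v_k=0\qquad(l\in U)
\end{equation}
is constant on each $\cC_i\cap U$.
\end{lemma}

Put $w_l=x_l-\eta_l$. Then \eqref{eq:agents} and \eqref{eq:coupling} give
\begin{equation}\label{eq:w}
\begin{bmatrix}\dot w_l\\\dot\theta_l\end{bmatrix}
=\begin{bmatrix}A_iw_l\\0\end{bmatrix}-c\,G_l(ct)\begin{bmatrix}y_l\\\theta_l\end{bmatrix},
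\qquad y_l=\sum_kb_{lk}w_k .
\end{equation}
By Assumption \ref{as:3}, the states with $w$ constant on clusters and $\theta=0$ form an invariant subspace. The system induced on the quotient is the \emph{error system}. Given one agent $r_i$ in each cluster, its coordinates are $\theta$ and the differences $\xi_l=w_l-w_{r_i}$. The unfiltered case is the same without $\theta$.

\begin{lemma}\label{lem:error}
The coupling achieves $N$-cluster synchronization if and only if the error system is asymptotically stable. The convergence is then exponential.
\end{lemma}

\subsection{Algebraic clustering conditions}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, the following are equivalent.
\begin{enumerate}
\item[(i)] Some distributed protocol makes $x_l-x_k\to0$ within every cluster, for every $x(0)$.
\item[(ii)] The rank condition \eqref{eq:rank} holds.
\item[(iii)] There are periodic gains with which \eqref{eq:coupling}, with $c=1$, achieves $N$-cluster synchronization exponentially fast.
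\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:main}.

\begin{remark}
The Hurwitz criterion in \cite[Theorem 1]{LWC} tests one given controller. Condition \eqref{eq:rank} decides whether any controller exists, and contains no gains. It therefore holds in every case covered by \cite[Theorems 1 and 2]{LWC}, with their weighted Laplacian as $\cL$. If the clusters are connected acyclically, a path between two agents of a cluster stays inside it. By Lemma \ref{lem:rank}, the spanning trees of \cite[Corollary 2]{LWC} are then necessary for all distributed protocols and for weights of any sign.
\end{remark}

A useful feature of \cite{LWC} is that the local factors do not depend on the agent models. To retain it, consider gains $G_l=g_l\otimes I_n$ with $g_l(t)\in\RR^{2\times2}$, or scalar gains $d_l(t)$. Call them \emph{universal} if, for every $n$ and all models satisfying Assumptions \ref{as:1} and \ref{as:2}, they achieve $N$-cluster synchronization for all sufficiently large $c$.

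\begin{theorem}\label{thm:universal}
Let Assumption \ref{as:3} hold.
\begin{enumerate}
\item[(a)] Coupling \eqref{eq:coupling} has universal periodic gains if and only if $\dim\ker\cL_s=N$.
\item[(b)] Coupling \eqref{eq:unfiltered} has universal periodic gains if and only if $\dim\ker\cL_s=N$ and every strong component with at least two agents contains an agent with $b_{ll}\ne0$.
\item[(c)] Coupling \eqref{eq:coupling} has universal constant gains if and only if $\cL$ has a nonzero principal minor of order $L-N$.
\end{enumerate}
For any universal gains there is $c_0$, independent of the models, such that every $c>c_0\max_i\|A_i\|$ works.
\end{theorem}
The proof is in Appendix \ref{app:universal}. It shows that the condition in (c) remains necessary for time-invariant filters of any order. It uses the following result.

\begin{lemma}[\cite{FisherFuller,Ballantine}]\label{lem:FF}
If all leading principal minors of a real square matrix $T$ are nonzero, then $-DT$ is Hurwitz for some real diagonal matrix $D$.
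\end{lemma}

On the graphs of \cite[Theorem 2]{LWC}, the lower bound on the intra-cluster strength can be dropped even with constant unfiltered gains.

\begin{corollary}\label{cor:weak}
Suppose that the subgraph of each cluster has positive weights and a directed spanning tree. Multiply all intra-cluster weights by $\epsilon$. For all but finitely many $\epsilon>0$, coupling \eqref{eq:unfiltered} has universal constant gains $d_l\in\RR$.
\end{corollary}
\begin{proof}
Let $J$ omit the root of each tree, and give these roots zero gain. Deleting the root from the Laplacian of a cluster leaves a nonsingular M-matrix, whose principal minors are positive. Hence each leading principal minor of $\cL[J]$ is a polynomial in $\epsilon$ with positive leading coefficient. Away from the zeros of these polynomials, Lemma \ref{lem:FF} stabilizes the error system $\dot\xi=-cD\cL[J]\xi$ of integrator agents. This implies universality, as shown at the start of Appendix \ref{app:universal}.
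\end{proof}

\subsection{Graph topological conditions}
Now fix only the edges of $\cG$. A weighting is \emph{admissible} if it is nonzero on every edge and satisfies Assumption \ref{as:3}. Such weightings exist exactly when no agent has just one neighbor in a cluster other than its own, and we assume this. They then form a subset of full measure in a linear space.

\begin{definition}
Agent $l$ \emph{sees} two distinct agents of one cluster if each of them is $l$ or a neighbor of $l$. A \emph{witnessed tree} of $\cC_i$ is a rooted tree with vertex set $\cC_i$ in which each edge is assigned a \emph{witness}, an agent that sees its two ends. The tree is \emph{effective} if $l\preceq k$ for each edge with witness $l$ and child $k$.
\end{definition}
Tree edges need not be edges of $\cG$, and witnesses may belong to any cluster. A directed spanning tree inside a cluster is the special case in which each child witnesses its own edge.

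\begin{theorem}\label{thm:graph}
Each property below holds either for almost all admissible weightings or for none.
\begin{enumerate}
\item[(a)] Suppose $\dim E_i(\lambda)\le1$ for $\re\lambda\ge0$, as is the case for stabilizable single-input agents, and let $e_i(\lambda)$ span $E_i(\lambda)$. Condition \eqref{eq:rank} can be met if and only if, for each such $\lambda$, the clusters with $E_i(\lambda)\ne0$ have effective witnessed trees with the following property. For each agent, the list containing one copy of $e_i(\lambda)$ for every edge it witnesses in the tree of $\cC_i$, over all $i$, is linearly independent.
\item[(b)] The condition $\dim\ker\cL_s=N$ can be met if and only if all clusters have effective witnessed trees whose $L-N$ witnesses are distinct.
\item[(c)] A principal minor of order $L-N$ can be made nonzero if and only if all clusters have witnessed trees whose $L-N$ witnesses are distinct and omit exactly one agent of each cluster.
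\end{enumerate}
The graph conditions in (b) and (c) can be tested in polynomial time.
\end{theorem}
\begin{proof}
Let $\tau=(l;k,k')$ range over the triples in which $l$ sees $k$ and $k'$. The Laplacians of balanced weightings, with zero weights allowed, are exactly the matrices
\[
\cL=\sum_\tau t_\tau\,\delta_l(\delta_k-\delta_{k'})^T,\qquad t_\tau\in\RR .
\]
We use the following consequence of the Cauchy--Binet formula. A matrix $\sum_\tau t_\tau p_\tau q_\tau^T$ with $m$ columns has rank $m$ for some real $t$ if and only if there are $m$ indices for which both the $p_\tau$ and the $q_\tau$ are independent. It then has rank $m$ for almost all $t$. Indeed, in a maximal minor, the coefficient of a product of $m$ distinct $t_\tau$ is a minor of their $p_\tau$ times the determinant of their $q_\tau$.

(a) Both conditions imply that all clusters have roots. For \eqref{eq:rank} this is Lemma \ref{lem:rank}. In an effective tree, parent $\preceq$ witness $\preceq$ child, and by Assumption \ref{as:2} every cluster has such a tree for some $\lambda$.

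Fix $\lambda$ and a choice of roots. Let $J$ consist of the non-root agents of the clusters with $E_i(\lambda)\ne0$, and write $v_k=z_ke_i(\lambda)$ for $k\in J$. By Lemma \ref{lem:rank}(a), equality holds in \eqref{eq:rank} exactly when $\sum_\tau t_\tau p_\tau q_\tau^T$ has rank $|J|$. Here $\tau$ ranges over the triples whose pair lies in one of these clusters, say $\cC_i$, and $p_\tau=\delta_l\otimes e_i(\lambda)$. The vector $q_\tau\in\RR^J$ is the restriction of $\delta_k-\delta_{k'}$, with the entries outside the strong component of $l$ set to zero. Independence of a family of $p_\tau$ is the stated property of the lists.

Given effective trees, take their roots as the $r_i$. Each child lies in the strong component of its witness. So the corresponding $q_\tau$ is nonzero at the child, and otherwise at most at the parent. These $|J|$ vectors form a nonsingular triangular matrix.

Conversely, take $|J|$ independent vectors $q_\tau$. Regard a vector with two nonzero entries as an edge in $J$, and one with a single nonzero entry as an edge to an extra vertex $*$. These edges form a spanning tree of $J\cup\{*\}$. Orient it away from $*$. Each $k\in J$ is then the head of one edge, coming from a triple $(l;k,k')$ in which $k$ lies in the strong component of $l$. Declare $k'$ the parent of $k$, with witness $l$. Since $k'\preceq l\preceq k$, a cycle of parents would lie in $J$ and in one strong component. It would then be a cycle of the spanning tree, which is impossible. So following parents leads to $r_i$, and we obtain effective trees. Only finitely many $\lambda$ matter, which proves (a).

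(b) This is (a) with $n=1$ and all $A_i=0$.

(c) If $J$ contains a whole cluster, $\cL[J]$ is singular by Assumption \ref{as:3}. So let $J$ omit one agent of each cluster, and let $p_\tau$, $q_\tau$ be the restrictions of $\delta_l$ and $\delta_k-\delta_{k'}$ to $J$. For $L-N$ triples, the $p_\tau$ are independent exactly when the witnesses enumerate $J$. The $q_\tau$ are independent exactly when the pairs form a spanning tree of each cluster. This proves (c).

Finally, both tests are matroid intersection problems, which are solvable in polynomial time \cite{Murota}. For (b), find roots and use the $p_\tau,q_\tau$ of part (a). For (c), use the classes of $\delta_l$ in $\RR^L/\cM$ and the vectors $\delta_k-\delta_{k'}$.
\end{proof}

For almost all weights, $b_{ll}\ne0$ exactly when $l$ has a neighbor in its own cluster. Thus all three parts of Theorem \ref{thm:universal} have exact graph forms that can be tested efficiently. The remaining combination, constant gains without a filter, behaves differently.

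\begin{theorem}\label{thm:hard}
It is NP-hard to decide whether a directed graph with two clusters has an admissible weighting for which the coupling of \cite{LWC} achieves cluster synchronization of the integrators $\dot x_l=u_l$. It is also NP-hard to decide whether a sparse matrix space, that is, the space of all real matrices with prescribed zero entries, contains a Hurwitz matrix.
\end{theorem}
The proof is in Appendix \ref{app:hard}. Unless P${}={}$NP, no polynomial-time test therefore describes all topologies that can meet the Hurwitz criterion of \cite{LWC}.

\section{Applications and Examples}\label{sec:examples}
We use the two models of \cite{LWC}: harmonic oscillators with $A_i=\left[\begin{smallmatrix}0&1\\-\omega_i^2&0\end{smallmatrix}\right]$ and ships with $A_i=\left[\begin{smallmatrix}0&1\\0&-1/\tau_i\end{smallmatrix}\right]$. The clusters are $\cC_1=\{1,2\}$, $\cC_2=\{3,4\}$ and, where present, $\cC_3=\{5,6\}$. A graph is specified by listing its nonzero signals $y_l$. None of the graphs has an intra-cluster edge.

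\subsection{Example 1: Two clusters of harmonic oscillators}
Let $y_2=w_4-w_3$ and $y_4=w_2-w_1$. Whatever the weights on these edges, the error system of \cite{LWC} has trace zero for oscillators, so that coupling fails. However, $\det\cL[\{2,4\}]=-1$, and Theorem \ref{thm:universal}(c) applies. With
\[
g_1=g_3=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
g_2=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
g_4=\begin{bmatrix}-1&-1\\1&2\end{bmatrix},
\]
the error system for integrators with $c=1$ has the Hurwitz characteristic polynomial $(s+1)^2(s^4+4s^3+5s^2+2s+1)$. These constant gains are therefore universal.

\subsection{Example 2: The role of nonidentical dynamics}
Let $y_2=y_4=w_6-w_5$ and $y_6=w_2-w_1+w_4-w_3$. Agents $1,3,5$ are roots. A vector of $\cK(\lambda)$ that vanishes there satisfies $v_6=0$ and $v_2+v_4=0$. Hence \eqref{eq:rank} says that $E_1(\lambda)\cap E_2(\lambda)=0$ for $\re\lambda\ge0$. If $\cC_1$ and $\cC_2$ are oscillators of different frequencies, the network can be synchronized. If they are ships, no distributed protocol succeeds, because both models have $[1,0]^T$ in their kernel.

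\subsection{Example 3: A topology that needs periodic gains}
Let $y_2=y_4=w_6-w_5$, $y_5=w_2-w_1$ and $y_6=w_4-w_3$. Agents $5$, $6$ and $2$ witness effective trees of $\cC_1$, $\cC_2$ and $\cC_3$, and indeed $\dim\ker\cL_s=3$. Universal periodic gains exist. The only possible witnesses for $\cC_1$ and $\cC_2$ exhaust $\cC_3$, so by Theorem \ref{thm:graph}(c) no weighting admits universal constant gains.

\section{Conclusions}\label{sec:conclusion}
For fixed balanced weights, one rank condition separates the networks of nonidentical linear agents that can be cluster synchronized from those that cannot. A periodic coupling of order $2n$ attains it. Exact graph conditions were obtained for single-input agents and for universal gains, while the corresponding question for the original coupling is NP-hard. The gains are designed from the whole Laplacian, no bound on their size is given, and the periodic ones require a common clock. Distributed gain design, and a graph form of \eqref{eq:rank} for unstable eigenspaces of higher dimension, remain open.

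\appendices
\section{Proofs of Lemmas \ref{lem:rank} and \ref{lem:error}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:rank}]
(a) Call a strong component $S$ \emph{initial} for $\cC_i$ if it meets $\cC_i$ and no agent of $\cC_i\setminus S$ has a path to $S$. Let $\nu_i\ge1$ be the number of such components. The cluster has a root exactly when $\nu_i=1$, and its roots are then its agents in that component.

If $S$ is initial for $\cC_i$, all neighbors that agents of $S$ have in $\cC_i$ lie in $S$. So $\cL_s\ones_{S\cap\cC_i}=0$ by Assumption \ref{as:3}. The vectors $\ones_{S\cap\cC_i}\otimes e$ with $e\in E_i(\lambda)$ therefore span a subspace $\cK_0(\lambda)\subseteq\cK(\lambda)$ of dimension $\sum_i\nu_i\dim E_i(\lambda)$. By Assumption \ref{as:2}, \eqref{eq:rank} forces every $\nu_i=1$. When all $\nu_i=1$, evaluation at the roots maps $\cK(\lambda)$ into $\prod_iE_i(\lambda)$ and is bijective on $\cK_0(\lambda)$. This gives the remaining claims.

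(b) Assume \eqref{eq:rank} and let $v$ solve \eqref{eq:hidden}. The closed set $U$ contains the root of every cluster it meets. Subtract $v_{r_i}$ from $v_l$ for all $l\in\cC_i\cap U$, which preserves \eqref{eq:hidden}. If the result is nonzero, take a $\preceq$-minimal strong component on which it is nonzero. Its restriction to that component, extended by zero, belongs to $\cK(\lambda)$ and vanishes at the roots. This contradicts (a).

Conversely, assume the property in (b). Suppose $S\ne S'$ are both initial for $\cC_i$, and let $W,W'$ be the smallest closed sets containing them. Then $W\cap\cC_i=S\cap\cC_i$ and $W'\cap\cC_i=S'\cap\cC_i$. Choose $\re\lambda\ge0$ and $0\ne e\in E_i(\lambda)$. The vector $\ones_{S\cap\cC_i}\otimes e$ solves \eqref{eq:hidden} on $W\cup W'$: the equations on $W$ follow from Assumption \ref{as:3}, and the vector is zero on $W'$. It is not constant on $\cC_i$, a contradiction. So roots exist.

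Now let $v\in\cK(\lambda)$ vanish at the roots, and let $S$ be a strong component. The restriction of $v$ to $S$, extended by zero, solves \eqref{eq:hidden} on the smallest closed set containing $S$. It is thus constant on clusters and zero at their roots, so it is zero. Part (a) gives \eqref{eq:rank}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
Synchronization with vanishing controller states forces $\xi,\theta\to0$. Conversely, an asymptotically stable periodic linear system is exponentially stable. Then $y$ and $\theta$ decay exponentially, and so does $\eta$, since $A_i+B_iK_i$ is Hurwitz. Hence $x=w+\eta$ synchronizes within clusters.

For separation, take $\theta(0)=0$ and $\eta_l(0)=x_l(0)-p_i$, so that $w_l=e^{A_it}p_i$. For $i\ne j$, the tuples $(p_1,\dots,p_N)$ with $e^{A_it}p_i-e^{A_jt}p_j\to0$ form a proper subspace, by Assumption \ref{as:2}. Choose a tuple outside these finitely many subspaces.
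\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Clearly (iii) implies (i).

\emph{(i) implies (ii).} If \eqref{eq:rank} fails, Lemma \ref{lem:rank}(b) gives a solution of \eqref{eq:hidden} with $v_l\ne v_k$ for two agents of one cluster. Take a closed-loop solution and add $\re(\alpha e^{\lambda t}v)$ to the states in $U$, where $\alpha\in\mathbb C$. Keep all inputs and messages in $U$. The agent equations still hold and the measurements in $U$ are unchanged. Since $U$ is closed, this is the solution on $U$ from another initial state. For a suitable $\alpha$, the function $\re(\alpha e^{\lambda t}(v_l-v_k))$ does not tend to zero. So at least one of the two solutions fails to synchronize.

\emph{(ii) implies (iii).} Let $\Gamma$ be the closure of the set of transition matrices of \eqref{eq:w}, with $c=1$, over all finite intervals and all piecewise constant gains. It is closed under products, and its elements induce maps on the error space. It suffices to find an element whose induced map has spectral radius less than one. A nearby true transition matrix has the same property, and we repeat its gains periodically and apply Lemma \ref{lem:error}.

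\emph{Step 1: available operations.} Zero gains give the free motion $(w,\theta)\mapsto(e^{\bA t}w,\theta)$. Using a gain $G_l/\epsilon$ for a time $\epsilon\to0$ shows that $\Gamma$ contains, for every $R\in\RR^{n\times n}$, the maps
\[
\theta_l\leftarrow\theta_l+Ry_l,\qquad w_l\leftarrow w_l+R\theta_l,\qquad\theta_l\leftarrow0 .
\]
Variables not shown are unchanged. The last map is the limit of $\theta_l\leftarrow e^{-\rho}\theta_l$ as $\rho\to\infty$. For an edge $j\to l$, perform in order
\[
\theta_l\leftarrow\theta_l-Ry_l/b_{lj},\quad w_j\leftarrow w_j+\theta_j,\quad
\theta_l\leftarrow\theta_l+Ry_l/b_{lj},\quad w_j\leftarrow w_j-\theta_j .
\]
The second operation increases $y_l$ by $b_{lj}\theta_j$, so the net effect is $\theta_l\leftarrow\theta_l+R\theta_j$. If $\theta_j\leftarrow\theta_j+Ry_k$ is available for all $R$, then
\[
\theta_l\leftarrow\theta_l-\theta_j,\quad\theta_j\leftarrow\theta_j+Ry_k,\quad
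\theta_l\leftarrow\theta_l+\theta_j,\quad\theta_j\leftarrow\theta_j-Ry_k
\]
has the net effect
\begin{equation}\label{eq:relay}
\theta_l\leftarrow\theta_l+Ry_k .
\end{equation}
By induction along a path, \eqref{eq:relay} belongs to $\Gamma$ whenever $k\preceq l$.

\emph{Step 2: reconstruction of the error.} Take roots $r_i$. Let $\Pi_i$ be the spectral projection of $A_i$ for the closed right half plane. Fix $l\in\cC_i\setminus\{r_i\}$ and let $U=\{k:k\preceq l\}$. Let $\cN$ be the unobservable subspace of the free motion on $U$ with outputs $y_k$, $k\in U$.

The subspace $\cN$ contains all vectors that are constant on clusters. It is the direct sum of these and the subspace $\cN_0$ of its vectors that vanish at the roots in $U$. The free motion preserves $\cN_0$. An eigenvector in $\cN_0$ with $\re\lambda\ge0$ would solve \eqref{eq:hidden}, and would be zero by Lemma \ref{lem:rank}(b). So the free motion on $\cN_0$ is stable, and $\Pi_i\xi_l$ vanishes on all of $\cN$.

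By finite dimensionality there are times $0=t_0<\dots<t_p$, with $p\ge1$ and common to all $l$, such that $\cN$ is the common kernel of the samples $y_k(t_j)$, $k\in U$. Hence there are matrices $R_{lkj}$ such that, along every free motion,
\[
e^{A_it_p}\Pi_i\xi_l(0)=\sum_{j=0}^p\sum_{k\preceq l}R_{lkj}\,y_k(t_j).
\]

\emph{Step 3: one period.} Reset $\theta$ to zero. Alternate free motions with the operations \eqref{eq:relay} to accumulate this sum in $\theta_l$, for every non-root $l$. Then apply $w_l\leftarrow w_l-\theta_l$ to these agents and reset $\theta$ again. The induced map is
\[
\xi_l\mapsto e^{A_it_p}(I-\Pi_i)\xi_l,\qquad\theta\mapsto0,
\]
which has spectral radius less than one. \hfill$\square$

\section{Proof of Theorem \ref{thm:universal}}\label{app:universal}
Gains are universal if and only if they stabilize the error system of scalar integrators with $c=1$. Necessity follows by rescaling time. For sufficiency, let the transition matrix of that system be bounded by $\beta e^{-\alpha(t-t')}$, with $\alpha>0$. In the time variable $ct$, the general error system consists of $n$ copies of it and a perturbation of norm at most $\max_i\|A_i\|/c$. By Gronwall's inequality it is stable when $c>(\beta/\alpha)\max_i\|A_i\|$. This also proves the last claim of the theorem. From now on $n=c=1$ and all $A_i=0$.

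(a) Condition \eqref{eq:rank} now reads $\dim\ker\cL_s=N$, so Theorem \ref{thm:main} applies.

(b) The condition $\dim\ker\cL_s=N$ is necessary by Theorem \ref{thm:main}, so assume it. The system is $\dot w=-D(t)\cL w$ on $\RR^L/\cM$, with $D=\diag(d_l)$. Order the strong components $S_1,S_2,\dots$ so that no edge leads to an earlier one. Let $V_p$ be the space of vectors supported on $S_p\cup S_{p+1}\cup\cdots$. The subspaces $V_p+\cM$ are invariant. The quotient $(V_p+\cM)/(V_{p+1}+\cM)$ is $\RR^{S_p}$ modulo the restricted indicators of the clusters rooted in $S_p$. By Lemma \ref{lem:rank}(a), these indicators span $\ker\cL[S_p]$. So the error system is block triangular, with one diagonal block
\[
\dot w=-D[S](t)\,\cL[S]\,w\qquad\text{on }Y=\RR^S/\ker\cL[S]
\]
for each component $S$. It is stable exactly when all blocks are.

Suppose $b_{ll}=0$ for all $l\in S$. If $|S|=1$, then $Y=0$. If $|S|\ge2$, then $Y\ne0$ and the block has trace zero. It preserves volume and is not asymptotically stable. This proves necessity.

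It remains to stabilize a block in which some $b_{jj}\ne0$. Let $X_l$ be the map induced on $Y$ by $\delta_l\delta_l^T\cL[S]$, and let $\mathfrak g$ be the Lie algebra generated by these maps. It acts irreducibly. Indeed, a nonzero invariant subspace contains a class $[w]$ with some $(\cL[S]w)_k\ne0$, and hence contains $[\delta_k]$. Since $X_l[\delta_k]=b_{lk}[\delta_l]$ and $S$ is strongly connected, it contains every $[\delta_l]$.

The map $P=X_j/b_{jj}$ is a rank-one projection. Choose a basis with $P=\diag(1,0,\dots,0)$, and write elements of $\mathfrak g$ as $X=\left[\begin{smallmatrix}a&\phi^T\\\psi&M\end{smallmatrix}\right]$. The commutators $[P,X]$ and $[P,[P,X]]$ show that the $\phi$ part, the $\psi$ part and the block diagonal part of $X$ each belong to $\mathfrak g$. Let $\Phi$ and $\Psi$ be the spaces of vectors $\phi$ and $\psi$ that occur. Commutators with block diagonal parts give $M\Psi\subseteq\Psi$ and $M^T\Phi\subseteq\Phi$. Thus $\RR\oplus\Psi$ and $0\oplus\Phi^\perp$ are invariant, and irreducibility makes $\Phi$ and $\Psi$ the whole space. So $\mathfrak g$ contains all matrix units of the first row and column, and these generate $\mathfrak{gl}(Y)$.

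When matrices $X_l$ generate $\mathfrak{gl}(Y)$, every map of positive determinant is a finite product of factors $e^{tX_l}$ with $t\in\RR$ \cite{Jurdjevic}. Piecewise constant gains of period one therefore give this block the monodromy $I/2$. Different blocks use different gains, so (b) follows.

(c) \emph{Necessity.} Let the filter of agent $l$ have characteristic polynomial $m_l(s)$, and transfer function $n_l(s)/m_l(s)$ from $y_l$ to $-\dot w_l$. The characteristic polynomial of \eqref{eq:w} is
\[
\det\big(s\diag(m_l)+\diag(n_l)\cL\big)=\sum_U\det\cL[U]\prod_{l\in U}n_l\prod_{l\notin U}s\,m_l .
\]
It equals $s^N$ times that of the error system. Minors of order above $L-N$ vanish because $\cL\cM=0$. If the principal minors of order $L-N$ vanish too, then $s^{N+1}$ divides the sum, and the error system has the eigenvalue zero.

\emph{Sufficiency.} Let $M=\cL[J]$ be nonsingular with $|J|=L-N$. Then $J$ contains no whole cluster, so it omits exactly one agent $r_i$ of each. Give these agents the gain $\diag(0,1)$. Their $w_{r_i}$ stay constant and their filter states decay. For $l\in J$ take
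\[
g_l=\begin{bmatrix}d_{1l}&\mu d_{1l}+d_{2l}\\d_{1l}&\mu d_{1l}\end{bmatrix},
\]
and put $D_1=\diag(d_{1l})$ and $D_2=\diag(d_{2l})$. On $J$ we have $y=M\xi$. With $p=\xi-\theta$,
\[
\begin{bmatrix}\dot\theta\\\dot p\end{bmatrix}
=-\begin{bmatrix}D_1&0\\0&D_2\end{bmatrix}T\begin{bmatrix}\theta\\p\end{bmatrix},
\qquad T=\begin{bmatrix}M+\mu I&M\\I&0\end{bmatrix}.
\]
The leading principal minors of $T$ are polynomials in $\mu$. Those of order at most $|J|$ are monic. The one of order $|J|+j$ equals $(-1)^j\det M$ at $\mu=0$, by a Schur complement. So all are nonzero for all but finitely many $\mu$, and Lemma \ref{lem:FF} supplies $D_1$ and $D_2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
The notation in Steps 1--4 is local. Call a matrix $\Sigma$ with entries $\pm1$ \emph{realizable} if there are vectors $\alpha_i,\beta_j\in\RR^3$ with $\Sigma_{ij}\alpha_i^T\beta_j>0$ for all $i,j$. Deciding realizability is NP-hard \cite[Theorem 1.2]{Bhangale}; see also \cite{Basri}. We encode it in a few low-order coefficients of a determinant, and make all other coefficients free.

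\emph{Step 1: test polynomials.} Take the symbols $1,\dots,6$, $\rho_i$, $\sigma_j$, $f_{ij}$, $g_{ij}$, $h_{ij}$. The following sets of symbols are called \emph{blocks}, and each carries a real variable:
\begin{itemize}
\item $\{\rho_i,e\}$ with variable $\alpha_{ie}$, and $\{\sigma_j\}\cup(\{1,2,3\}\setminus\{e\})$ with variable $\beta_{je}$, for $e=1,2,3$;
\item $\{f_{ij}\}$, $\{g_{ij}\}$, $\{h_{ij}\}$, with variables of the same names;
\item $\{4\}$, $\{5,6\}$, $\{4,5\}$, $\{6\}$, with variables $\gamma_4,\gamma_{56},\gamma_{45},\gamma_6$.
\end{itemize}
For a set $T$ of symbols, let $\pi_T$ be the sum, over all partitions of $T$ into blocks, of the product of their variables. The \emph{test sets} are listed below, with $T_{ij}=\{\rho_i,\sigma_j,1,2,3,f_{ij},g_{ij}\}$.
\[
\begin{array}{l|l}
T&\pi_T\\\hline
\emptyset,\ \{4\},\ \{5,6\},\ \{4,5\}&1,\ \gamma_4,\ \gamma_{56},\ \gamma_{45}\\
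\{4,5,6\}&\gamma_4\gamma_{56}+\gamma_{45}\gamma_6\\
\{f_{ij},h_{ij}\},\ \{g_{ij},h_{ij}\}&f_{ij}h_{ij},\ g_{ij}h_{ij}\\
T_{ij}\ \text{ if }\Sigma_{ij}=1&f_{ij}g_{ij}\,\alpha_i^T\beta_j\\
T_{ij}\cup\{6\}\ \text{ if }\Sigma_{ij}=-1&\gamma_6f_{ij}g_{ij}\,\alpha_i^T\beta_j
\end{array}
\]
Call a list of values for the test sets \emph{good} if all are positive, $\pi_\emptyset=1$, and $\pi_{\{4,5,6\}}<\pi_{\{4\}}\pi_{\{5,6\}}$. If some good list is attained, then $\gamma_6<0$ and $f_{ij}g_{ij}>0$, so $\Sigma$ is realizable.

Conversely, if $\Sigma$ is realizable, every good list is attained. Fix realizing vectors. The first two rows determine the $\gamma$'s, with $\gamma_6<0$. The third row determines $f_{ij}$ and $g_{ij}$ from $h_{ij}$. Then $f_{ij}g_{ij}$ is a positive constant times $h_{ij}^{-2}$, so $h_{ij}$ can be chosen to meet the last two rows.

\emph{Step 2: lengths.} Number the symbols from $1$ to $d$ and put $R=8d^8+1$. Give the symbol numbered $a$ the length $\ell(a)=\sum_{e=0}^8a^eR^{8-e}$, and extend $\ell$ additively to multisets. For a multiset of at most eight symbols, the base-$R$ digits of its length are its size and its first eight power sums. These determine it, by Newton's identities. Its length is below $9R^8$, whereas larger multisets have length at least $9R^8$. Test sets have at most eight symbols. Hence, if $x_b$ is the variable of block $b$, the coefficient of $z^{\ell(T)}$ in
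\[
P(z)=\prod_b\big(1+x_bz^{\ell(b)}\big)
\]
is $\pi_T$ for every test set $T$. Let $m$ be the number of blocks. Call the numbers $m+\ell(T)$ \emph{special}, and let $\kappa$ be the largest. All these numbers are polynomially bounded in $d$.

\emph{Step 3: a digraph with prescribed coefficients.} A matrix $Z$ on a digraph has a free entry $(l,k)$ for each arc $k\to l$, and zeros elsewhere. Recall that $\det(I-zZ)$ is the sum, over all families of disjoint cycles, of the product of the terms $-(\text{cycle weight})\,z^{\text{cycle length}}$.

Start with a cycle of length $m$ through a vertex $o$, with arcs indexed by the blocks. In parallel with the arc of block $b$, add a new path of $\ell(b)+1$ arcs. For each nonspecial $j\in\{1,\dots,\kappa\}$, attach a new cycle of length $j$ at $o$. Call the result $H_0$. All its cycles pass through $o$. If the first $m$ arcs have nonzero weights, then
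\begin{equation}\label{eq:H0}
\det(I-zZ_0)=1+F(z)+\gamma z^mP(z).
\end{equation}
Here $-\gamma$ is the weight of the first cycle, and $x_b$ is the weight of the path of $b$ divided by that of its arc. The polynomial $F$ contains only the nonspecial powers from $1$ to $\kappa$. Its coefficients, the $x_b$ and $\gamma\ne0$ can be chosen independently and arbitrarily.

Attach a new cycle of length $\kappa+1$ at every vertex of $H_0$. This gives $H_1$, with $\nu_1$ vertices, say. Finally add a path $t_0\to\dots\to t_\kappa$, the arc $t_\kappa\to t_0$, and the arcs $t_\kappa\to v$ and $v\to t_0$ for all $v\in H_1$. Call the result $H$. It has $\nu=\nu_1+\kappa+1$ vertices. Every cycle of $H$ not contained in $H_0$ is longer than $\kappa$. So $\det(I-zZ)$ agrees with \eqref{eq:H0} up to degree $\kappa$.

\emph{Claim 1. If a matrix $Z$ on $H$ is nonzero on every arc and has only negative real eigenvalues, then $\Sigma$ is realizable.}

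The coefficients $q_0,\dots,q_\nu$ of $\det(I-zZ)$ are positive, and strictly log-concave by Newton's inequalities. In particular, $q_mq_{m+a+b}<q_{m+a}q_{m+b}$ for $a=\ell(\{4\})$ and $b=\ell(\{5,6\})$. By \eqref{eq:H0}, $\gamma=q_m$ and $\pi_T=q_{m+\ell(T)}/q_m$. This list is good, so Step 1 applies.

\emph{Claim 2. If $\Sigma$ is realizable, some $Z$ on $H$ has simple negative eigenvalues and $(Z,\delta_{t_0})$ controllable.}

The coefficients of $Q(z)=\prod_{j=1}^\nu(1+jz)$ give a good list in the same way. By Step 1 and \eqref{eq:H0}, there is a matrix $Z_1$ on $H_1$ for which $\det(I-zZ_1)$ agrees with $Q$ up to degree $\kappa$.

Some matrix on $H_1$ has simple eigenvalues: use only the cycles added to $H_0$, with distinct positive weights. So the discriminant is a nonzero polynomial in the weights. After an arbitrarily small perturbation, $Z_1$ has simple eigenvalues, and $(Z_1,u)$ is controllable for some real $u$.

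Put unit weights on the path, $u$ on the arcs from $t_\kappa$ to $H_1$, a vector $f$ on the arcs from $H_1$ to $t_0$, and $f_0$ on $t_\kappa\to t_0$. A Schur complement gives
\[
\det(I-zZ)=(1-f_0z^{\kappa+1})\det(I-zZ_1)-z^{\kappa+2}f^T\adj(I-zZ_1)u .
\]
By controllability, $f^T\adj(I-zZ_1)u$ ranges over all polynomials of degree below $\nu_1$. So $f_0$ and $f$ can make all coefficients above degree $\kappa$ equal to those of $Q$. For a small enough perturbation, the resulting polynomial has $\nu$ simple negative zeros, and so $Z$ has simple negative eigenvalues. The pair $(Z,\delta_{t_0})$ is controllable when $f_0=0$ and $f=0$, and these weights act as state feedback at $t_0$. This proves the claim.

\emph{Step 4: from real spectra to stability.} Consider the sparse matrix space of all
\[
X=\begin{bmatrix}0&D\\Z&\delta_{t_0}\phi^T\end{bmatrix},
\]
with $D$ diagonal, $Z$ on $H$ and $\phi\in\RR^\nu$. If $\chi$ is the characteristic polynomial of $ZD$, then
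\[
\det(sI-X)=\chi(s^2)-s\,\phi^T\adj(s^2I-ZD)\,\delta_{t_0}.
\]
We use the Hermite--Biehler theorem \cite{Gantmacher} in the following form. Let $\chi$ be monic of degree $\nu$ and $\deg\psi<\nu$. If $\chi(s^2)+s\psi(s^2)$ is Hurwitz, then $\chi$ has simple negative zeros. If $\chi$ has simple negative zeros, then $\chi(s^2)+s\chi'(s^2)$ is Hurwitz.

If some $X$ is Hurwitz, we may perturb it so that all free entries are nonzero. Claim 1, applied to $ZD$, shows that $\Sigma$ is realizable. Conversely, take $D=I$ and $Z$ from Claim 2. By controllability, $\phi$ can be chosen so that the odd part is $s\chi'(s^2)$, and then $X$ is Hurwitz. This proves the statement on sparse matrix spaces.

\emph{Step 5: the two clusters.} Let $\cC_1$ consist of the first $\nu$ indices of $X$ and a new agent $r_1$. Let $\cC_2$ consist of the last $\nu$ indices and a new agent $r_2$. For each free entry $(l,k)$ of $X$ with $k\in\cC_j$, insert the edge $r_j\to l$ and, if $k\ne l$, the edge $k\to l$.

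The agents $r_1,r_2$ have no neighbors. So the error system of the coupling of \cite{LWC} for integrators is $\dot\xi=-c\cL[J]\xi$, where $J$ is the set of the other agents. The weights of the edges from $r_1,r_2$ balance any choice of the free entries. Only the copy of $t_0$ in $\cC_2$ has neighbors in its own cluster. Its diagonal entry is free in $X$, and all other $b_{ll}$ are zero. Thus $-\cL[J]$ ranges over a dense subset of the space of Step 4 as the weighting ranges over the admissible ones. Being Hurwitz is an open property, so by Lemma \ref{lem:error} a synchronizing weighting exists exactly when $\Sigma$ is realizable. The construction takes polynomial time. \hfill$\square$

\end{document}
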